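\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\estP}{\hat\alpha_{\mathrm P}}
\newcommand{\estB}{\hat\alpha_{\mathrm B}}
\newcommand{\estC}{\hat\alpha_{\mathrm C}}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Bounded Relative Error in the Tails of Gaussian Copulas\\ without Structural Information}
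\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of polynomial expectations over sets that are rare under a Gaussian measure or a Gaussian copula. Nagaraj, Xu, Pasupathy and Ghosh obtained bounded relative error with a biased estimator that must be given the local volume constants of the set at a unique dominating point. Without those constants, their errors grow polynomially in the rarity parameter $z$. We show that the constants are not needed. Our first estimator is told only the level of the dominating points and makes only membership tests. It is unbiased and has bounded relative error at an expected total cost that is bounded in $z$. It applies to subanalytic sets, with arbitrary singularities and possibly a continuum of dominating points, and to smooth sets with contact of finite order. Our second estimator is not told the level either. For a bounded set with black-box analytic constraints in $\R^d$, it is unbiased and reaches relative error $\varepsilon$ with $O(\log^{d-1}(1/\varepsilon)+\log\log z)$ constraint evaluations. We prove that neither term can be improved. A third estimator has bounded relative error for NORTA vectors with exponential marginals when the set is dilated in the original coordinates.
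\end{abstract}

\section{INTRODUCTION}

Our subject is the estimation of
\begin{equation}\label{alpha}
\alpha(z)=\E[h(X)\,\ind{X\in S_z}],
\end{equation}
where $h$ is a polynomial, $X\in\R^d$ is Gaussian or has a Gaussian copula (a NORTA vector), and the set $S_z$ recedes into the tails as $z\to\infty$. Failure probabilities and expected losses in reliability, production and finance take this form. The usual goal is bounded relative error (BRE): a fixed effort should give a fixed relative accuracy, however large $z$ is. We ask how much must be known about the set to achieve it.

\subsection{What Existing Estimators Need}

The main theorem of \citet[Theorem 3]{nxpg} gives a biased ``full-information'' estimator with BRE for translated sets. It requires a unique dominating point and a supporting hyperplane there. It also requires the cost-weighted volume of the cross-section at depth $t$ to behave as $\eta t^s$, with \emph{known} constants $\eta$ and $s$. The estimators in that paper that do without $\eta$ and $s$ are unbiased, but their relative errors grow as a power of $z$ (Theorems 5 and 6 there). For polynomial boundaries the authors propose a linear program to find $s$, and they conjecture an extension to smooth boundaries. Even polynomial boundaries cause difficulty, however.

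\begin{example}\label{ex}
For the set $\{x_1\ge (x_2-x_3^2)^2+x_3^8\}$ the linear program returns $s=3/4$. The area-preserving substitution $u=x_2-x_3^2$ shows that $s=5/8$. For the set $\{x_1\ge x_2^2x_3^2+x_2^6+x_3^6\}$ the cross-section has area of order $t^{1/2}\log(1/t)$, so $\eta$ and $s$ do not exist.
\end{example}

Later guarantees of BRE also rest on particular geometries. \citet{botev} obtains vanishing relative error for linear restrictions. \citet{li} and \citet{wang} treat a smooth boundary with a unique nondegenerate dominating point. Their proposals use the curvature at that point, and they bound the mean squared error on an event of high probability. For more general sets, the guarantees we know of are weaker than BRE: logarithmic efficiency \citep{deo} or probabilistic efficiency \citep{bai}.

\subsection{Results and Main Idea}

Theorem~\ref{thm:main} removes the known constants, the pure power law, the uniqueness of the dominating point and the bias from the full-information theorem, and the cost stays bounded. It covers both sets of Example~\ref{ex}, as well as smooth boundaries with contact of finite order. It also holds for scaled sets, where no supporting hyperplane is needed. Theorem~\ref{thm:blind} removes the last piece of geometric information, the level of the dominating points. Theorem~\ref{thm:lower} shows that the price paid for this is optimal. Table~\ref{tab} compares the estimators.

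\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Estimator & Given in advance & Access to the set & Unbiased & Cost of BRE\\
\midrule
Nagaraj et al., Thm.~3 & dominating point, $\eta$, $s$ & none & no & $O(1)$\\
Nagaraj et al., Thms.~5, 6 & dominating points & membership & yes & a power of $z$\\
$\estP$ (Theorem~\ref{thm:main}) & dominating level & membership & yes & $O(1)$\\
$\estB$ (Theorem~\ref{thm:blind}) & a search box & constraint values & yes & $\Theta(\log\log z)$\\
$\estC$ (Theorem~\ref{thm:norta}) & dominating points & membership & yes & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Information and cost. For $\estB$ the cost is the number of constraint evaluations. For the other estimators it is the total number of operations.}\label{tab}
\end{table}

The idea is to avoid sampling at rarity $z$. After a known exponential factor is removed, $\alpha(z)$ has an expansion in terms $z^r\log^l z$ with \emph{rational} $r$. A rough computation at moderate rarity therefore finds the leading exponents exactly. Once they are exact, extrapolation is stable uniformly in $z$. If the extrapolation has high order and the sampling is stratified, the error falls faster than the Monte Carlo rate. That margin allows the bias to be removed at bounded cost.

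Extrapolation from less rare events is a familiar heuristic in structural reliability \citep{bucher,naess}, and our weights are of Richardson type. The rate for stratified sampling goes back to \citet{haber}, and removal of bias by a random level is due to \citet{mcleish} and \citet{rhee}. Learning a discrete parameter after finitely many mistakes is an idea of \citet{gold} and \citet{cover}. What is new, to our knowledge, is an error bound that is uniform in rarity for singular sets of unknown shape, together with the sharp count of evaluations.

The results have limits. The dimension is fixed, and the constants, including the smallest adequate budget, depend on the set and are not explicit. In their smooth setting, \citet{wang} do have explicit dependence on dimension. We report no numerical experiments. We also assume regularity that \citet{nxpg} do not assume when $\eta$ and $s$ are supplied. Theorem~\ref{thm:lower}(iii) shows that some such assumption is necessary when they are not.

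\subsection{Organization}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:gauss} treats Gaussian vectors and Section~\ref{sec:norta} treats NORTA vectors. The longer proofs are in the Appendix.

\section{EFFICIENCY AND COST: NOTATION AND DEFINITIONS}\label{sec:not}

Throughout, $d\ge2$ and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The letters $C$ and $c$ denote positive constants. They may depend on the problem, but not on $z$ or on the budgets $n$ and $N$.

\begin{definition}
The relative error of $\hat\alpha(z)$ is $\RE(\hat\alpha(z))=\|\hat\alpha(z)-\alpha(z)\|_2/|\alpha(z)|$. The estimator has BRE if this is bounded as $z\to\infty$.
\end{definition}

We use the real-number model that is customary in rare-event simulation. Arithmetic, comparison, rounding, $\exp$, $\log$, the normal distribution function $\Phi$, its inverse, and drawing a uniform variate each count as one operation. A \emph{membership test} reports whether a point lies in the set. When the set is defined by constraint functions, an \emph{evaluation} returns their values at a point.

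A bounded set is \emph{subanalytic} if it is the projection of a bounded set that, near every point of the ambient space, is described by finitely many analytic inequalities. Any Boolean combination of polynomial or analytic constraints on a closed box is an example. We use three standard facts.
\begin{itemize}
\item[(S1)] A function of one variable $t$ that is defined from such sets by a first-order formula equals, for small $t>0$, a convergent Laurent series in some root $t^{1/q}$, with finitely many negative powers \citep{vdd}. If it is positive, it thus exceeds some power $t^L$ near $0$.
\item[(S2)] The boundary of a bounded subanalytic subset of $\R^d$ is an analytic image of a compact manifold of dimension at most $d-1$. If $f_1,f_2$ are continuous subanalytic functions on a compact set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^L\le C|f_2|$ for some $L$ \citep[Theorems 0.1 and 6.4]{bm}.
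\item[(S3)] The volume of the fibre at $t$ of a bounded subanalytic set is a polynomial in functions as in (S1) and their logarithms \citep{clr}. For small $t>0$ it is therefore a polynomial in $\log t$ whose coefficients are convergent power series in some $t^{1/q}$.
\end{itemize}

\section{THE GAUSSIAN CONTEXT}\label{sec:gauss}

\subsection{Reformulation and Assumptions}

After a linear change of variables, $X$ is standard Gaussian with density $\phi$. Let $h$ have degree $p$, let $S_0$ be a Borel set, and let $z\ge2$. We consider the two regimes of \citet{nxpg}:
\[
\begin{array}{lccccc}
 & S_z & I(x) & \lambda=\lambda(z) & h_z(x) & \chi(z)\\ \hline
\text{translation} & S_0+ze_1 & x_1 & z & h(x+ze_1) & e^{-z^2/2}\\
\text{scaling} & zS_0 & |x|^2/2 & z^2-1 & h(zx) & z^d
\end{array}
\]
In both, $\alpha(z)=\chi(z)\int_{S_0}h_z e^{-\lambda I}\phi\,dx$. The \emph{dominating level} $I^*$ is the essential infimum of $I$ on $S_0$.

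\begin{assumption}\label{as:box}
A closed box $K$ is given such that $\inf_{S_0\setminus K}I>I^*$.
\end{assumption}

If $S_0$ is bounded and has positive volume, any box containing it will do. When $I^*$ is known, $K$ usually carries no further information. For scaling, take $K=[-r,r]^d$ with $r>\sqrt{2I^*}$. For translation, \citet{nxpg} normalize $I^*$ to be $0$, and $K=[-1,1]^d$ works whenever the cross-sections shrink to the dominating point.

Put $S=S_0\cap K$ and
\[
w_z=h_z\,e^{-\lambda(I-I^*)_+}\phi,\qquad A(z)=\int_S w_z\,dx,\qquad
Y=h_z(X)e^{-\lambda I(X)}\ind{X\in S_0\setminus K}.
\]
By Assumption~\ref{as:box},
\begin{equation}\label{split}
\alpha(z)=\chi(z)\big(e^{-\lambda I^*}A(z)+\E Y\big),\qquad \|Y\|_2\le Ce^{-\lambda I^*}e^{-cz}.
\end{equation}
We say that $g=(g_1,\dots,g_m)$ \emph{defines} a set if the set consists of the points with $\sgn g(x)\in\cB$, for a given list $\cB\subset\{\pm1\}^m$. Here $\sgn0=1$.

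\begin{assumption}\label{as:reg}
One of the following holds.
\begin{itemize}
\item[(a)] $S$ is subanalytic.
\item[(b)] $S$ is defined in $K$ by $C^\infty$ functions with $\nabla g_i\ne0$ on $\{g_i=0\}$. Moreover, $I-I^*\ge c\dist(\cdot,\cZ)^L$ on $S$ for some finite set $\cZ\subset K$ and some integer $L\ge1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:mass}
$A(z)$ does not decay faster than every power of $z$.
\end{assumption}

The estimators are not told which case of Assumption~\ref{as:reg} holds, nor $\cZ$ or $L$. Assumption~\ref{as:mass} replaces the power law $\eta t^s$ and permits $h$ to change sign. By Lemma~\ref{lem:adm} below, it is automatic in case (a) for nonnegative costs.

\subsection{The Partial-Information Estimator $\estP$}

We begin with a classical expansion.

\begin{lemma}\label{lem:lap}
Let $S$ be bounded and subanalytic, let $u,f$ be analytic near its closure, and let $f\ge0$ almost everywhere on $S$. For every $M$, the integral $\int_Sue^{-\lambda f}dx$ equals, up to $O(\lambda^{-M})$, a finite linear combination of terms $\lambda^r\log^l\lambda$ with $r$ rational and $l$ a nonnegative integer.
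\end{lemma}

\begin{proof}
The integral is $\lambda\int_0^\infty e^{-\lambda t}v(t)\,dt$, where $v(t)=\int_{S\cap\{f\le t\}}u\,dx$. The function $v$ is bounded and is the difference of two volumes as in (S3). Integrate a finite part of its expansion term by term, and bound the remainder by $Ct^M$.
\end{proof}

The construction uses only the following properties, which we isolate for reuse in Section~\ref{sec:norta}.

\begin{definition}
An integral $A(z)=\int_Sw_z\,dx$, with $S$ in a known box $K$ and $w_z$ known, is \emph{admissible} if the following hold for a known $\nu\ge1$.
\begin{itemize}
\item[(A1)] When $K$ is cut into $k^d$ congruent cells, at most $Ck^{d-1}$ of them meet both $S$ and $K\setminus S$.
\item[(A2)] For $z\ge2$, we have $|w_z|\le Cz^\nu$ on $S$, and $w_z$ is $Cz^\nu$-Lipschitz on convex subsets of $S$.
\item[(A3)] For every $M$, $A(z)$ is, up to $O(z^{-M})$, a finite linear combination of terms $z^r\log^lz$ with $r$ rational and $l$ a nonnegative integer. It is not $O(z^{-M})$ for every $M$.
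\end{itemize}
\end{definition}

By (A3), there are a rational number $a$ and a polynomial $P\neq0$, of degree $b$ say, such that
\begin{equation}\label{lead}
A(z)=z^aP(\log z)+O(z^{a-c}).
\end{equation}

\begin{lemma}\label{lem:adm}
Under Assumptions~\ref{as:box}--\ref{as:mass}, the integral $A$ in \eqref{split} is admissible with $\nu=p+2$. Assumption~\ref{as:mass} follows from Assumptions~\ref{as:box} and \ref{as:reg}(a) if $h\not\equiv0$ and $h\ge0$ on every $S_z$.
\end{lemma}

For an integer $N\ge16$ we form an approximation $\hat A_N(z)$ in three steps.

\medskip\noindent\emph{Step 1: sample.} Cut $K$ into $k^d$ congruent cells, with $k=\lceil N^{1/d}\rceil$. Draw independent uniform points $U_i$, one in each cell, and put
\[
\tilde A(u)=\frac{\vol K}{k^d}\sum_iw_u(U_i)\ind{U_i\in S}.
\]
Define $\bar A(u)$ in the same way from the centres of the cells.

\medskip\noindent\emph{Step 2: identify the exponents.} Let $t=\sqrt{\log N}$. Let $\hat a$ be the fraction with denominator at most $t^{1/3}$ that is nearest to $\log|\bar A(e^{t+1})/\bar A(e^t)|$. Let $\hat b$ be the nonnegative integer nearest to $\log_2|e^{-\hat at}\bar A(e^{2t})/\bar A(e^t)|$. If either expression is undefined, put $\hat a=\hat b=0$.

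\medskip\noindent\emph{Step 3: extrapolate.} Let $M=\lceil8d(\nu+|\hat a|)\rceil$ and $y=2N^{1/M}$. Let $q$ be the largest factorial not exceeding $\log\log N$. Form a list of $R=Mq^2+\hat b+1$ nodes in which each of $2^{-i/q}$, $1\le i\le Mq$, occurs $q$ times and $1$ occurs $\hat b+1$ times. For $\tau\ge0$, let $\sum_{j=0}^{R-1}\omega_j(\tau)\xi^j$ be the Hermite interpolant of $\xi\mapsto\xi^\tau$ at these nodes. Put
\begin{equation}\label{extrap}
\hat A_N(z)=
\begin{cases}
\tilde A(z), & z\le y,\\[2pt]
\displaystyle z^{\hat a}\sum_{j=0}^{R-1}\omega_j\big(\log_2(z/y)\big)\,(2^jy)^{-\hat a}\,\tilde A(2^jy), & z>y.
\end{cases}
\end{equation}

Step 2 is deterministic on purpose. An exponent that is too large, even with a tiny fixed probability, would make the relative error unbounded in $z$.

\begin{lemma}\label{lem:extrap}
Let $A$ satisfy (A3). Apply Steps 2 and 3 to any nonrandom $\bar A$ and any $\tilde A$ such that
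\begin{equation}\label{inputs}
|\bar A(u)-A(u)|\le C_0u^\nu N^{-1/d},\qquad \|\tilde A(u)-A(u)\|_2\le C_0u^\nu N^{-\frac12-\frac1{2d}}\qquad(u\ge2).
\end{equation}
There are $n_0$ and $C$, depending only on $A$, $C_0$, $\nu$ and $d$, such that
\[
\|\hat A_N(z)-A(z)\|_2\le CN^{-\frac12-\frac1{4d}}\,z^a\log^bz\qquad(N\ge n_0,\ z\ge2).
\]
\end{lemma}

It remains to remove the bias. Let $(V_N)$ be square-integrable approximations of a number $\theta$. Let $T$ be independent of them, with $\Pr(T=j)=\pi_j\propto2^{-j(1+1/(4d))}$ for $j\ge1$. Define
\begin{equation}\label{debias}
\mathcal U_n[V]=V_n+\frac{V_{2^Tn}-V_{2^{T-1}n}}{\pi_T}.
\end{equation}
Suppose that $\|V_N-\theta\|_2\le e_N$ for $N\ge n_0$, where $e_N$ is decreasing and $O(N^{-1/2})$. The increments are then summable in $L^1$ and their means telescope. Hence $\E\,\mathcal U_n[V]=\theta$ for \emph{every} $n$. For $n\ge n_0$, conditioning on $T$ gives
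\begin{equation}\label{debiaserr}
\|\mathcal U_n[V]-\theta\|_2\le e_n+2\Big(\sum_{j\ge1}e_{2^{j-1}n}^2/\pi_j\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop}
If $A$ is admissible, then $\mathcal U_n[\hat A(z)]$ is unbiased for $A(z)$ for all $n\ge16$ and $z\ge2$. On average it uses $O(n)$ membership tests and $O(n\log n)$ operations and values of $w$, uniformly in $z$. There are $n_0,z_0$ such that its relative error is at most $Cn^{-1/2-1/(4d)}$ for $n\ge n_0$ and $z\ge z_0$.
\end{proposition}

\begin{proof}
By (A1) and (A2), the function $w_u\mathbf 1_S$ oscillates by at most $Cu^\nu$ on $O(k^{d-1})$ cells and by at most $Cu^\nu/k$ on the others. So $\bar A(u)$ has error $O(u^\nu/k)$, and the unbiased $\tilde A(u)$ has variance $O(u^{2\nu}k^{-d-1})$. This is \eqref{inputs}. Lemma~\ref{lem:extrap} now gives unbiasedness. The series in \eqref{debiaserr} is geometric, with ratio $2^{-1/(4d)}$. The error bound follows because $|A(z)|\ge cz^a\log^bz$ for large $z$.

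The numbers $\hat a,\hat b$ are nonrandom and do not depend on $z$. They equal $a,b$ for all but finitely many $N$, as the proof of Lemma~\ref{lem:extrap} shows. Thus $R=O((\log\log N)^2)$, and $\hat A_N(z)$ takes $O(N)$ tests and $O(NR+R^2)=O(N\log N)$ operations. Finally, $\sum_j\pi_j\,j\,2^j<\infty$.
\end{proof}

Let $\bar Y_n$ be the mean of $n$ independent copies of $Y$. Our first estimator is
\[
\estP(z)=\chi(z)\Big(e^{-\lambda I^*}\,\mathcal U_n[\hat A(z)]+\bar Y_n\Big).
\]
Its only tuning parameter is the budget $n$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:box}--\ref{as:mass} hold, in either regime, and let $I^*$ be given.
\begin{itemize}
\item[(i)] $\estP(z)$ is unbiased for all $n\ge16$ and $z\ge2$.
\item[(ii)] On average it uses $O(n)$ membership tests and $O(n\log n)$ other operations, uniformly in $z$.
\item[(iii)] There are $n_0$ and $z_0$ such that
\[
\RE(\estP(z))\le \frac{C}{\sqrt n}\Big(n^{-\frac1{4d}}+e^{-cz}\Big)\qquad(n\ge n_0,\ z\ge z_0).
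\]
\end{itemize}
In particular, every fixed budget $n\ge n_0$ gives BRE. Any budget $n(z)\to\infty$, however slowly growing, gives vanishing relative error.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:adm} and Proposition~\ref{prop} to the first term of \eqref{split}. By \eqref{split} and \eqref{lead}, $\|Y\|_2\le Ce^{-cz}e^{-\lambda I^*}|A(z)|$ for large $z$. Hence $\alpha(z)\sim\chi(z)e^{-\lambda I^*}A(z)$, and $\bar Y_n$ adds at most $Cn^{-1/2}e^{-cz}$ to the relative error.
\end{proof}

\subsection{The Black-Box Estimator $\estB$}\label{sec:blind}

Now suppose that $I^*$ is unknown but that the constraints can be evaluated.

\begin{assumption}\label{as:an}
$S_0$ is defined by a known list $\cB$ and an unknown Borel map $g:\R^d\to\R^m$. Each $g_i$ is analytic near $K$ and is not identically zero on $K$.
\end{assumption}

No radius of analyticity and no bound on $g$ is supplied. Put $G=\max_{\sigma\in\cB}\min_i\sigma_ig_i$ and $S^\circ=\{x\in K:G(x)>0\}$. Then $S^\circ$ differs from $S$ by a null set, and $I^*=\inf_{S^\circ}I$.

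We use two procedures. Each depends on an integer guess $\ell\ge1$ and issues \emph{claims} about $g$. All ties are broken by a fixed rule.

\paragraph{Locating the level.} Let $\rho_k=2^{-\ell2^k}$. At stage $0$, cut $K$ into boxes of side at most $2\rho_0$. At stage $k\ge1$, use the single box $K\cap(x_k+[-\rho_k,\rho_k]^d)$. On each box in use, interpolate $g$ at a tensor grid with $6\ell^2$ Chebyshev nodes per axis, and form $\tilde G$ from the interpolants as $G$ is formed from $g$. Let $x_{k+1}$ minimize $I$ over the points of these boxes at which $\tilde G\ge2\rho_k^{3\ell^2}$. For $k\ge1$ the claim is
\begin{equation}\label{claim1}
x_k\text{ exists},\qquad G(x_k)>0,\qquad G\le0\ \text{ on }\{x\in K:I(x)<I(x_k)-\rho_k\}.
\end{equation}
If it is true, then $|I(x_k)-I^*|\le\rho_k$. That models of high order restore fast convergence at a degenerate minimum is known in convex optimization \citep{doikov}.

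\paragraph{Learning the boundary.} Identify $K$ affinely with $[-1,1]^d$. Let $\cH_\ell$ be the Hilbert space of tensor Chebyshev series $u=\sum_\beta u_\beta T_\beta$ with $\|u\|^2=\sum_\beta u_\beta^2e^{2|\beta|/\ell}<\infty$. Let $\kappa_x\in\cH_\ell$ represent evaluation at $x$. For each $g_i$ we run stages $J=1,2,4,\dots$, starting from $E_1=K$.

At stage $J$, choose points of $E_J$ one at a time, each with $\kappa_x$ at distance greater than $e^{-J}/\ell$ from the span of those already chosen. Stop when no such point remains. This happens after finitely many steps, since $\{\kappa_x:x\in K\}$ is compact. The rule is a form of the greedy rule of \citet{demarchi}. Evaluate $g_i$ at the chosen points, and let $\tilde g_J\in\cH_\ell$ be the interpolant of least norm. The claim is
\begin{equation}\label{claim2}
|g_i-\tilde g_J|\le e^{-J}\quad\text{on }E_J.
\end{equation}
Put $E_{2J}=\{x\in E_J:|\tilde g_J(x)|<2e^{-J}\}$. If the claims so far are true, then the sign of $g_i$ is known on $K\setminus E_{2J}$, and $|g_i|<3e^{-J}$ on $E_{2J}$.

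\medskip
Call $\ell$ \emph{valid} if all claims of both procedures, at all stages, are true.

\begin{lemma}\label{lem:valid}
Under Assumptions~\ref{as:box} and \ref{as:an}, every sufficiently large $\ell$ is valid. For each valid $\ell$, stage $J$ of the boundary procedure uses $O(J^{d-1})$ evaluations.
\end{lemma}

\paragraph{Choosing the guess.} Fix a dense sequence in $K$ and start with $\ell=1$. In round $j=1,2,\dots$, run both procedures for $j$ stages. Check their claims by evaluating $g$ at the points $x_k$ and at the first $j$ points of the sequence. If a claim is contradicted, increase $\ell$ by one. Let $\ell_N$ be the current guess when $N$ evaluations have been spent.

A valid guess is never discarded. A false claim either fails at $x_k$ or fails on a nonempty relatively open subset of $K$, so an invalid guess is eventually discarded. Hence, if $\ell^*$ is the least valid guess,
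\begin{equation}\label{select}
\ell_N\le\ell^*\ \text{ for all }N,\qquad \ell_N=\ell^*\ \text{ for all large }N.
\end{equation}

\paragraph{The estimator.} We define $V_N$ using the guess $\ell_N$. Run the boundary procedure for each $g_i$ until it has spent $N$ evaluations or has completed all stages $J\le N$. Let $U\subset K$ be the set on which some sign is still undecided. Let $\tilde S$ be the set of points of $K\setminus U$ whose learned signs lie in $\cB$.

Next run the level procedure. Let $\tilde I_0$ and $\tilde I_1$ be the values $I(x_k)$ at the first $k\ge1$ with $\rho_k\le e^{-N}$ and with $\rho_k\le e^{-N}/\lambda(z)$, respectively. If a required $x_k$ does not exist, put $V_N=0$. Otherwise put
\[
N'=16+\Big\lfloor\frac1{\vol U+e^{-N}}\Big\rfloor,\qquad
\bar A(u)=\tilde A(u)=\int_{\tilde S}h_u\,e^{-\lambda(u)(I-\tilde I_0)_+}\phi\,dx .
\]
Apply Steps 2 and 3 to these functions, with $N'$ in place of $N$, and set $V_N=e^{-\lambda(z)\tilde I_1}\hat A_{N'}(z)$. Finally,
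\[
\estB(z)=\chi(z)\big(\mathcal U_n[V]+\bar Y_n\big).
\]
Only evaluations of $g$ are counted in the next theorem, as suits an expensive simulator. We do not bound the arithmetic spent on the interpolants, which includes the integrals over $\tilde S$.

\begin{theorem}\label{thm:blind}
Let Assumptions~\ref{as:box}, \ref{as:mass} and \ref{as:an} hold, in either regime. For all $n\ge16$ and $z\ge3$, the estimator $\estB(z)$ is unbiased and uses at most $C(n+\log\log z)$ evaluations on average. There are $n_0$ and $z_0$ such that
\[
\RE(\estB(z))\le C\exp\big(-cn^{1/(d-1)}\big)+Cn^{-1/2}e^{-cz}\qquad(n\ge n_0,\ z\ge z_0).
\]
For $h\equiv1$ one may take $z_0=3$. If $S_0\subset K$, the last term is absent, and relative error $\varepsilon$ is reached with
\[
O\big(\log^{d-1}(1/\varepsilon)+\log\log z\big)
\]
evaluations on average.
\end{theorem}

When $\alpha(z)$ decays like $e^{-cz^2}$, the term $\log\log z$ is of order $\log\log\log(1/\alpha)$.

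\subsection{Lower Bounds}

Here an estimator is any measurable, adaptive, randomized procedure, and it may be biased. Since the constants above depend on the set, a matching lower bound has to exhibit one fixed set.

\begin{theorem}\label{thm:lower}
Let $h\equiv1$. In (i) and (ii), fix either regime and $K=[1,3]\times[-1,1]^{d-1}$, and consider the sets $S_0\subset K$ that satisfy the hypotheses of Theorem~\ref{thm:blind} with $m=1$.
\begin{itemize}
\item[(i)] For every estimator there is a set on which, for arbitrarily large $z$, either the relative error exceeds $1/4$ or the expected number of evaluations exceeds $\frac18\log_2\log z$.
\item[(ii)] Fix $z$. There is $c>0$ with the following property. For every family of estimators indexed by $\varepsilon$, even one that is given $I^*$, there is a set on which, for arbitrarily small $\varepsilon$, either the relative error exceeds $\varepsilon$ or the expected number of evaluations exceeds $c\log^{d-1}(1/\varepsilon)$.
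\item[(iii)] Statement (i), with membership tests in place of evaluations, holds in the translation regime for the convex sets $\{x\in\R^2:0\le x_1\le1,\ |x_2|\le x_1^s\}$, $s\in[\frac14,\frac12]$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) show that each term in Theorem~\ref{thm:blind} is optimal when the other parameter is fixed. The sets in (iii) have a known dominating point, a supporting hyperplane and cross-sections of length $2t^s$. So the hypotheses of \citet{nxpg} alone do not allow Theorem~\ref{thm:main} once $s$ is withheld.

\section{THE NORTA CONTEXT}\label{sec:norta}

Let $X_i=F_i^{-1}(\Phi(Z_i))$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is a nonsingular correlation matrix. \citet[Theorem 6]{nxpg} pull the set back to Gaussian space and scale it there. Suppose that the original set is subanalytic and that the maps $F_i^{-1}\circ\Phi$ are continuous and subanalytic on compact intervals. This holds for normal, gamma, Weibull, Pareto and triangular marginals. The pulled-back set then satisfies Assumption~\ref{as:reg}(a). For probabilities, Theorem~\ref{thm:main} therefore upgrades their polynomial efficiency to BRE, and the dominating set need not be finite.

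It is often more natural to dilate the set in the original coordinates. Its Gaussian image then changes shape with $z$, and neither regime applies. We treat this case for unit exponential marginals. Probabilities for Weibull marginals with a common shape reduce to it by coordinatewise powers. In this section $S_z=zS_0$ and $I(x)=\sqrt{x}^{\,\top}\Sigma^{-1}\sqrt x$, with square roots taken coordinatewise.

\begin{theorem}\label{thm:norta}
Let $X$ have unit exponential marginals. Let $S_0\subset[\delta,\infty)^d$, with $\delta>0$, be nonempty, equal to the closure of its interior, and subanalytic in every box. Suppose that $I$ has finitely many minimizers on $S_0$ and that they are given. Let $h\not\equiv0$ be nonnegative on the positive orthant. Then there is an estimator $\estC(z)$ of \eqref{alpha} with properties (i)--(iii) of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Put $\psi(t)=\Phi^{-1}(1-e^{-t})$, applied coordinatewise to vectors. The density of $X$ is
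\[
f(x)=(\det\Sigma)^{-1/2}\exp\Big\{-\tfrac12\psi(x)^\top(\Sigma^{-1}-\mathrm{Id})\psi(x)-\sum_ix_i\Big\}.
\]
Inverting the asymptotic series for Mills' ratio gives the expansion
$\psi(t)\sim\sqrt{2t}\,\big(1+\sum_{j\ge1}t^{-j}Q_j(\log t)\big)$,
where $Q_j$ is a polynomial of degree at most $j$. Hence, for every $M$ and uniformly on compact subsets of the open orthant,
\begin{equation}\label{logf}
\log f(zx)=-zI(x)+I_1(x)\log z+I_2(x)+\sum_{j=1}^Mz^{-j}H_j(x,\log z)+O(z^{-M}).
\end{equation}
Here $I_1$ and $I_2$ are analytic, and $H_j$ is a polynomial in $\log z$ with analytic coefficients.

Let $I^*=\min_{S_0}I$. Choose disjoint closed boxes in the open orthant, centred at the minimizers. The box $K$ centred at $x^*$ contributes $z^df(zx^*)A(z)$ to $\alpha(z)$, where
\[
A(z)=\int_Sw_z\,dx,\qquad S=S_0\cap K,\qquad w_z(x)=h(zx)\,f(zx)/f(zx^*).
\]
We show that $A$ is admissible with $\nu=p+1$.

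By (S2), condition (A1) holds and $I-I^*\ge c|x-x^*|^L$ on $S$. So on $S$,
\[
f(zx)/f(zx^*)\le C\exp\big(C|x-x^*|\log z-cz|x-x^*|^L\big)\le C'.
\]
Since $\psi'(t)=O(t^{-1/2})$ at infinity, the gradient of $x\mapsto\log f(zx)$ is $O(z)$ on $K$. This proves (A2).

For (A3), the part of $S$ where $|x-x^*|>z^{-1/(2L)}$ contributes less than any power of $1/z$. On the rest, $(I_1(x)-I_1(x^*))\log z$ and the sum over $j$ in \eqref{logf} are $O(z^{-c})$, so their exponentials may be replaced by Taylor polynomials. After this replacement the discarded part is still negligible and may be restored. Thus, to any order, $A(z)$ is a finite linear combination of terms $z^j\log^lz\int_Sue^{-z(I-I^*)}dx$ with $j$ an integer and $u$ analytic, and Lemma~\ref{lem:lap} applies. Also $f(zx)/f(zx^*)\ge z^{-C}$ where $I\le I^*+1/z$. Since $S_0$ is the closure of its interior, the last paragraph of the proof of Lemma~\ref{lem:adm} gives $A(z)\ge z^{-C}$ for large $z$. This proves (A3), and also $\alpha(z)\ge z^{-C}e^{-zI^*}$.

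Let $S'$ be the part of $S_0$ outside the boxes. Its contribution to $\alpha(z)$ is the mean of
\[
Y'=z^{d/2}e^{-(z-1)Z^\top\Sigma^{-1}Z/2}\,h(X')\ind{X'\in zS'},\qquad X'=\psi^{-1}(\sqrt z\,Z).
\]
Since $I$ is coercive, $\inf_{S'}I>I^*$. If $x=X'/z$ lies in $S'$, then $Z_i=\sqrt{2x_i}\,(1+o(1))$ uniformly as $z\to\infty$, because $x_i\ge\delta$. So $Z^\top\Sigma^{-1}Z/2\ge I^*+c$ on this event for large $z$. As $\|h(X')\|_2\le Cz^p$, we get $\|Y'\|_2\le Ce^{-cz}\alpha(z)$.

Let $\estC$ be the mean of $n$ copies of $Y'$ plus the sum over the boxes of $z^df(zx^*)\,\mathcal U_n[\hat A(z)]$. All contributions to $\alpha(z)$ are nonnegative, so Proposition~\ref{prop} completes the proof.
\end{proof}

\section{APPENDIX}

\begin{proof}[\bf Proof of Lemma~\ref{lem:adm}]
On $K$, the polynomial $h_z$ and its gradient are $O(z^p)$, and $\lambda\le z^2$. This gives (A2).

A closed cell that meets both $S$ and $K\setminus S$ meets the boundary of $S$. In case (b) it also meets some zero set $\{g_i=0\}\cap K$. By (S2) in case (a), and by the implicit function theorem in case (b), the set in question is covered by finitely many Lipschitz images of $[0,1]^{d-1}$. This gives (A1).

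In case (a), write $h_z=\sum_{j\le p}z^jh^{(j)}$ with polynomials $h^{(j)}$, and apply Lemma~\ref{lem:lap} with $u=h^{(j)}\phi$ and $f=I-I^*$. In the scaling regime, re-expand $(z^2-1)^r\log^l(z^2-1)$ in powers of $z^{-2}$. Together with Assumption~\ref{as:mass}, this gives (A3).

In case (b), fix $r$ and choose small disjoint balls about the points $x^*\in\cZ$. In each ball, take the points of $K$ at which $I-I^*\ge c|x-x^*|^L$ and the degree-$r$ Taylor polynomial of $g$ at $x^*$ has its sign vector in $\cB$. The union $S^{(r)}$ of these sets is semialgebraic, so $\int_{S^{(r)}}w_z$ has an expansion of the required kind.

Put $\rho=\lambda^{-1/(2L)}$. The points of $S$ or $S^{(r)}$ farther than $\rho$ from $\cZ$ contribute $O(z^pe^{-c\sqrt\lambda})$. Within distance $\rho$ of $\cZ$, the two sets differ only where some $|g_i|\le C_r\rho^{r+1}$. That region has volume $O(\rho^{r+1})$, since $\nabla g_i\neq0$ on $\{g_i=0\}$. Hence
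\[
A(z)=\int_{S^{(r)}}w_z\,dx+O\big(z^p\lambda^{-(r+1)/(2L)}\big).
\]
As $r$ is arbitrary, (A3) follows.

For the last assertion, note that $S\cap\{I\le I^*+t\}$ is subanalytic and has positive volume for every $t>0$. Its inradius is therefore positive, and by (S1) it contains a ball of radius $t^L$ for small $t$. Take $t=1/\lambda$. The top-degree part of $h_z$ is that of $h$, multiplied by a factor of at least $1$. By equivalence of norms on polynomials of degree $p$, the integral of $|h_z|$ over any ball of radius $\varrho$ is thus at least $c\varrho^{d+p}$. Since $h_z\ge0$ on $S$, we get $A(z)\ge c\lambda^{-L(d+p)}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:extrap}]
\emph{The exponents.} For $u\in\{e^t,e^{t+1},e^{2t}\}$ we have $u^{\nu+|a|}N^{-1/d}=e^{O(t)-t^2/d}$. So \eqref{lead} and \eqref{inputs} give
\[
\bar A(u)=u^aP(\log u)\big(1+O(e^{-ct})\big).
\]
The first logarithm in Step 2 is thus $a+O(1/t)$. Distinct fractions with denominators at most $t^{1/3}$ differ by at least $t^{-2/3}$, so $\hat a=a$ for large $N$. The second logarithm then tends to $b$, so $\hat b=b$ for large $N$. From now on $N$ is this large, and $M$ is a fixed number.

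\emph{The weights.} We claim that
\begin{equation}\label{weights}
\sum_j|\omega_j(\tau)|\le R\,(2^{M+4}q^2R)^R(1+\tau)^b=N^{o(1)}(1+\tau)^b\qquad(\tau\ge0).
\end{equation}
Consider a divided difference of $\xi^\tau$ on $i+1$ of the nodes, and note that $|\binom{\tau}{i}|\le(1+\tau)^i$. If all these nodes equal $1$, then $i\le b$ and the divided difference is at most $(1+\tau)^b$ in modulus. If none equals $1$, it is $\binom\tau i\xi^{\tau-i}$ for some $\xi\in[2^{-M},2^{-1/q}]$. Its modulus is then at most
\[
2^{MR}(1+\tau)^R2^{-\tau/q}\le(2^{M+1}qR)^R,
\]
because $1+\tau\le2qR\,2^{\tau/(qR)}$.

A mixed divided difference is the difference of two of lower order, divided by $1-\xi$ for a node $\xi\ne1$. Since $1-\xi\ge1/(2q)$, reduction to the two pure cases costs a factor of at most $(4q)^R$. In Newton's form of the interpolant there are $R$ basis polynomials, and the absolute values of the coefficients of each sum to at most $2^R$. This gives the inequality in \eqref{weights}. The equality holds because $q\le\log\log N$ and $R=O(q^2)$.

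\emph{The bias.} Let $\xi$ be a node and let $l$ be less than its multiplicity. Applying $(\xi\,d/d\xi)^l$ to $\xi^\tau$ and to its interpolant gives $\sum_j\omega_j(\tau)j^l\xi^j=\tau^l\xi^\tau$. So $\sum_j\omega_j(\tau)F_0(j)=F_0(\tau)$ for every $F_0$ in the span $\mathcal V$ of these functions $\tau\mapsto\tau^l\xi^\tau$. By (A3),
\[
u^{-a}A(u)=P(\log u)+\sum_{-M\le r<0}u^rP_r(\log u)+O(u^{-M}),
\]
where the sum has finitely many terms, each $r$ is rational and each $P_r$ is a polynomial. Since $q$ runs through the factorials, for large $N$ every $qr$ is an integer and every $P_r$ has degree less than $q$. Hence $F(\tau)=(2^\tau y)^{-a}A(2^\tau y)$ is within $Cy^{-M}\le C/N$ of an element of $\mathcal V$, uniformly in $\tau\ge0$. By \eqref{weights},
\begin{equation}\label{bias}
\Big|\sum_j\omega_j(\tau)F(j)-F(\tau)\Big|\le N^{-1+o(1)}(1+\tau)^b.
\end{equation}

\emph{The noise.} For $2\le u\le2^Ry$, the choice of $M$ gives $u^{\nu+|a|}\le N^{1/(8d)+o(1)}$. Therefore
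\begin{equation}\label{noise}
u^{-a}\|\tilde A(u)-A(u)\|_2\le N^{-\frac12-\frac3{8d}+o(1)}.
\end{equation}
This proves the lemma for $z\le y$. For $z>y$, take $\tau=\log_2(z/y)$, so that $A(z)=z^aF(\tau)$ and $1+\tau\le\log_2z$. Then combine \eqref{weights}, \eqref{bias} and \eqref{noise} in \eqref{extrap}. None of the $o(1)$ terms depends on $z$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:valid}]
\emph{The level procedure.} Let $\cZ$ be the set of minimizers of $I$ on the closure of $S^\circ$. There is $L$ such that
\begin{gather}
\dist(x,\cZ)^L\le C(I(x)-I^*)\qquad(x\in S^\circ),\label{loj}\\
\min_{x^*\in\cZ}\ \max\{G(x):x\in K,\ |x-x^*|\le\rho\}\ge\rho^L\qquad(\rho>0\text{ small}).\label{fat}
\end{gather}
Inequality \eqref{loj} is (S2). The inner maximum in \eqref{fat} is positive and continuous in $x^*$. So the left side is positive for every $\rho>0$, and (S1) applies.

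By Cauchy's estimates and the usual remainder formula, tensor interpolation with $r$ Chebyshev nodes per axis, on a box in $K$ of side at most $2\rho$, has error at most $(C\rho)^r$. Here $C$ depends on neither $r$ nor the box. Since $\rho_k\le2^{-\ell}$, for large $\ell$ we have $|\tilde G-G|\le\rho_k^{3\ell^2}$ at every stage $k$.

We show by induction that, for large $\ell$ and all $k\ge1$,
\begin{equation}\label{induct}
x_k\in S^\circ,\qquad I(x_k)-I^*\le\rho_k^\ell.
\end{equation}
This implies \eqref{claim1}. If \eqref{induct} holds for $k$, then \eqref{loj} gives $x^*\in\cZ$ with $|x_k-x^*|\le(C\rho_k^\ell)^{1/L}\le\rho_k/2$. For $k=0$, take any $x^*\in\cZ$. By \eqref{fat}, there is $x\in K$ with
\[
|x-x^*|\le\rho_k^{3\ell},\qquad G(x)\ge\rho_k^{3\ell L}\ge3\rho_k^{3\ell^2}.
\]
This point lies in a box used at stage $k$ and is feasible there. So $x_{k+1}$ exists, $G(x_{k+1})\ge\rho_k^{3\ell^2}>0$, and
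\[
I(x_{k+1})\le I(x)\le I^*+C\rho_k^{3\ell}\le I^*+\rho_{k+1}^\ell.
\]
Each requirement that $\ell$ be large is uniform in $k$.

\emph{The boundary procedure.} The Chebyshev coefficients of $g_i$ decay geometrically. For large $\ell$, therefore, $g_i\in\cH_\ell$ and $\|g_i\|\le\ell$. In that case $\tilde g_J=\Pi g_i$, where $\Pi$ is the orthogonal projection on the span of the chosen $\kappa_x$. For $x\in E_J$,
\[
|g_i(x)-\tilde g_J(x)|=|\langle g_i,\kappa_x-\Pi\kappa_x\rangle|\le e^{-J},
\]
which is \eqref{claim2}.

\emph{The number of evaluations.} Let $\ell$ be any valid guess, so that $|g_i|<3e^{-J/2}$ on $E_J$ for $J\ge2$. It suffices to treat large $J$. Every $u\in\cH_\ell$ extends holomorphically to a fixed complex neighbourhood of $K$, on which it is bounded by $C\|u\|$.

At a zero of $g_i$ in $K$, choose real affine coordinates centred there in which $g_i$ does not vanish identically on the last axis. Apply the Weierstrass division theorem with bounds \citep[Theorem 6.1.1]{horm} to $g_i^6$. It provides a polydisc on which every $u$ has a unique representation $u=u_1g_i^6+u_2$. Here $u_1$ and $u_2$ are holomorphic and bounded by $C\|u\|$, and $u_2$ is a polynomial of bounded degree in the last variable.

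At the points of $E_J$ in the polydisc of half the radius, $|u_1g_i^6|\le Ce^{-3J}\|u\|$. There $u_2$ is also within $Ce^{-3J}\|u\|$ of its Taylor polynomial of degree $O(J)$. That polynomial has only $O(J^{d-1})$ coefficients, and each is a bounded linear functional of $u$. Finitely many of the half polydiscs cover the zeros of $g_i$ in $K$, and hence cover $E_J$ for large $J$. Consequently all $\kappa_x$ with $x\in E_J$ lie within $Ce^{-3J}$ of a subspace of $\cH_\ell$ of dimension at most $D$, where $1\le D=O(J^{d-1})$.

We finish with a determinant argument like that of \citet{devore}. Suppose that stage $J$ chooses $2D$ points, and consider the operator $\R^{2D}\to\cH_\ell$ whose columns are their $\kappa_x$. Its $D$ largest singular values are at most $C\sqrt{2D}$, and the others are at most $C\sqrt{2D}\,e^{-3J}$. The product of the singular values is the product of the successive distances, which exceeds $(e^{-J}/\ell)^{2D}$. Thus $e^{-2J}\le C\ell^2De^{-3J}$, which is false for large $J$. So fewer than $2D$ points are chosen.
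\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:blind}]
The set $S$ is subanalytic, so $A$ satisfies (A3) by Lemma~\ref{lem:adm}. Let $N$ be so large that $\ell_N=\ell^*$. By Lemma~\ref{lem:valid}, the stages up to $J$ together cost $O(J^{d-1})$ evaluations. So for each $g_i$ a stage $J\ge cN^{1/(d-1)}$ is completed.

The volume of $\{x\in K:|g_i(x)|\le t\}$ tends to $0$ with $t$, and so is $O(t^c)$ by (S3). Hence
\[
\vol U\le C\exp(-cN^{1/(d-1)}),\qquad N'\ge c\exp(cN^{1/(d-1)}).
\]
Moreover, $\tilde S=S\setminus U$ and $|\tilde I_0-I^*|\le e^{-N}$. Therefore
\[
|\tilde A(u)-A(u)|\le Cu^{p+2}(\vol U+e^{-N})\le Cu^{p+2}/N',
\]
which implies \eqref{inputs} for $N'$. Since also $\lambda|\tilde I_1-I^*|\le e^{-N}$, Lemma~\ref{lem:extrap} gives
\[
\big|V_N-e^{-\lambda I^*}A(z)\big|\le C\exp(-cN^{1/(d-1)})\,e^{-\lambda I^*}z^a\log^bz
\]
for all $z\ge3$ and all $N\ge n_0$, with $n_0$ independent of $z$.

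Unbiasedness and the error bound now follow from \eqref{debias}, \eqref{debiaserr} and \eqref{split}, as in the proof of Theorem~\ref{thm:main}. If $h\equiv1$, then $Y\ge0$ and $A$ is positive and continuous, so the bound holds for all $z\ge3$. If $S_0\subset K$, then $Y=0$.

Choosing the guess and learning the boundary take $O(N)$ evaluations. The level procedure runs for $O(\log(N+\log\lambda))$ stages. By \eqref{select}, each stage takes a bounded number of evaluations, whatever $N$ is. So $V_N$ costs $O(N+\log\log z)$, and the bound on the expected cost follows from $\sum_j\pi_j2^j<\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We average over a prior, following \citet{bakh}. Put $\varepsilon=1/4$ in (i) and (iii), and call an output a \emph{success} if $|\hat\alpha/\alpha-1|\le2\varepsilon$. Suppose that, on some set, an estimator meets both the error bound and the cost bound in the statement. Stop it when it is about to exceed four times that cost bound. By the inequalities of Chebyshev and Markov, it still succeeds with probability at least $1/2$.

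In each part we give a prior and an event $\cE$, of probability at least $0.99$, on which the set is of the permitted kind. We show that a stopped procedure succeeds on $\cE$ with probability at most $0.1$, for all large $z$ in (i) and (iii) and for all small $\varepsilon$ in (ii). For each such parameter value, the permitted sets on which both bounds are met then have prior probability at most $0.2$. By Fatou's lemma along a sequence of parameter values, so do the sets on which both bounds are met eventually. This proves the theorem. By conditioning on its random seed, we may take the procedure to be deterministic.

In (i) and (ii) we put $S_0=\{g\ge0\}$ and $g=-1$ off $K$, so evaluations off $K$ may be ignored. The prior uses the random series
\[
W(x)=\sigma\sum_\beta\zeta_\beta2^{-|\beta|}x^\beta,
\]
where the $\zeta_\beta$ are independent standard Gaussians and $\sigma\in(0,1)$ is small. Almost surely $W$ is analytic near the unit cube. Given finitely many adaptively chosen values, $W$ is still Gaussian. For any nonzero polynomial $Q=\sum Q_\beta x^\beta$ that vanishes at the chosen points, the Cauchy--Schwarz inequality shows that a linear functional $\Lambda(W)$ has conditional standard deviation at least
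\begin{equation}\label{sd}
\sigma\,|\Lambda(Q)|\Big/\sum_\beta2^{|\beta|}|Q_\beta|.
\end{equation}

(i) This is an average-case form of the order-two barrier for root finding; compare \citet{bww} and \citet{nrw}. Let $u(t)=t+W(t)$ in one variable, and let $g(x)=u(x_1-2)$ on $K$. Let $\cE$ be the event that $|W|\le1/4$ and $|W'|\le1/2$ on $[-1,1]$. On $\cE$, the function $u$ has a unique root $t^*$ in $[-1,1]$.

In both regimes $\alpha=\int_{t^*}^1\varphi_z(t)\,dt$ for a known positive $\varphi_z$ with $(\log\varphi_z)'\le-z$. Hence $\alpha\le\varphi_z(t^*)/z$, that is, $d\log\alpha/dt^*\le-z$. A success therefore yields a point of $[-1,1]$ within $1/z$ of $t^*$. Treat that point as one further query.

Let $t_1,t_2,\dots$ be the queries, and put $v_i=|u(t_i)|/12$ and $\Pi_j=v_1\cdots v_j$. On $\cE$ every $v_i\le1$. There are two cases for the query $t_{j+1}$.
\begin{itemize}
\item If $|t_{j+1}-t_i|\le3v_i$ for some $i\le j$, then on $\cE$ we have $v_{j+1}\ge v_i/2\ge\Pi_j/2$.
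\item Otherwise, apply \eqref{sd} with $Q(t)=\prod_{i\le j}(t-t_i)$, for which the denominator is at most $3^j$. The conditional standard deviation of $u(t_{j+1})$ is at least $\sigma\Pi_j$. So $|u(t_{j+1})|\ge2^{-j}\sigma\Pi_j/200$, except with conditional probability at most $2^{-j}/200$.
\end{itemize}
Thus on $\cE$, outside an event of probability $0.01$, we have $\Pi_{j+1}\ge c2^{-j}\Pi_j^2$ for all $j\ge0$. It follows that
\[
|t_j-t^*|\ge v_j\ge\Pi_j\ge\exp(-C2^j).
\]
For $j\le\frac12\log_2\log z+1$ and large $z$, this exceeds $1/z$.

(ii) Write $x=(x_1,x')$. In both regimes the integrand on $K$ is a product $\varphi_1(x_1)\varphi_2(x')$ of positive analytic functions. Put $\Psi(x_1)=\int_1^{x_1}\varphi_1\big/\int_1^3\varphi_1$, and on $K$ let
\[
g(x)=\tfrac12+W(x')-\Psi(x_1).
\]
Let $\cE$ be the event that $|W|\le1/4$ on $[-1,1]^{d-1}$. On $\cE$ we have $I^*=I(e_1)$, and $\alpha$ is a known multiple of $\int(\frac12+W)\varphi_2\,dx'$. A success therefore determines $\Lambda(W)=\int W\varphi_2\,dx'$ to within $C\varepsilon$.

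Given $n\ge1$ points, there is a nonzero polynomial $Q_0$, of degree at most $k=\lceil n^{1/(d-1)}\rceil$ in each variable, that vanishes at all of them. Scale it so that the absolute values of its coefficients sum to $1$. Expansion in Legendre polynomials gives $\int Q_0^2\varphi_2\,dx'\ge e^{-Ck}$. By \eqref{sd} with $Q=Q_0^2$, the conditional standard deviation of $\Lambda(W)$ is at least $\exp(-C'n^{1/(d-1)})$. If $n\le4c\log^{d-1}(1/\varepsilon)$ and $c$ is small, this is at least $\sqrt\varepsilon$. The probability of success on $\cE$ is then $O(\sqrt\varepsilon)$.

(iii) Let $s$ be uniform on $[\frac14,\frac12]$. Uniformly in $s$, the probability $\alpha(z)$ lies between constant multiples of $z^{-1-s}e^{-z^2/2}$. So any one output is a success for a set of values of $s$ of measure $O(1/\log z)$. A deterministic procedure that makes at most $\frac12\log_2\log z$ membership tests has at most $\sqrt{\log z}$ possible outputs. It succeeds with probability $O(1/\sqrt{\log z})$.
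\end{proof}

\end{document}
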